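# Expanding Threshold Trees on Log-Concave Data: Explainable $k$-Means at a Constant Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold tree explains a clustering through tests on single features. In the worst case, the best tree with $k$ leaves costs $\Omega(k)$ times as much as the optimal $k$-means clustering, yet experiments show only a small loss. We prove that for every log-concave distribution, and in particular for every Gaussian, this ratio is bounded by an absolute constant. The constant does not depend on $k$, on the dimension, or on the covariance. Given access to the distribution, a simple algorithm attains the bound in expectation: it repeatedly splits the most expensive leaf near the median of a feature sampled in proportion to its variance. For mixtures of $m$ log-concave distributions, with no separation assumption, a different construction gives ratio $m^{O(1)}$ for all $k$ and all dimensions. Some such mixtures require ratio $\Omega(m)$.

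## 1 Introduction

A $k$-means clustering assigns each point by comparing distances that involve all of its features. Dasgupta, Frost, Moshkovitz, and Rashtchian [7] proposed using a decision tree instead, with one feature and one threshold at each node. The *price of explainability* is the ratio between the cost of the best tree with $k$ leaves and the optimal $k$-means cost. In the worst case it lies between $\Omega(k)$ [10, 13] and $O(k\log\log k)$ [15].

The ratios seen in practice are much smaller. In their paper on the ExKMC algorithm, Frost, Moshkovitz, and Rashtchian [12] reported trees with $k$ leaves that come within 5–30% of standard $k$-means. They suggested that worst-case bounds are too pessimistic, and they asked for convergence guarantees under assumptions such as a Gaussian mixture model. To our knowledge, no constant bound on the price was known even for a single Gaussian with arbitrary covariance.

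That case is already delicate. A Gaussian has no gaps in which to place thresholds, and its principal directions may be unrelated to the features. Moreover, a tree with $k$ leaves learns at most $\log_2 k$ bits about a point. On nearly one-dimensional data, wasting one percent of these bits multiplies the cost by $k^{0.02}$. A constant ratio therefore requires that almost no cuts be wasted.

We show that a small change to the $k$-d tree achieves this on every log-concave distribution. Like ExKMC, our algorithm adds one leaf at a time and can be stopped at any size. It needs no reference centers, and for every $k$ its expected cost with $k$ leaves is within an absolute constant of the unconstrained optimum. We then show that the price for a mixture of log-concave distributions is bounded in terms of the number of components alone.

### 1.1 Related Work

The known worst-case bounds grow with $k$, even with a few extra leaves or in low dimension. With $(1+\beta)k$ leaves, $0<\beta<1$, Makarychev and Shan [18] obtain ratio $O(\beta^{-1}\log^2k\log\log k)$ and show that it is nearly tight. Charikar and Hu [3] obtain $k^{1-2/d}\,\mathrm{poly}(d\log k)$ in dimension $d$. The closest distributional result is by Fleissner, Zarvandi, and Ghoshdastidar [11]. They study $k$-medians on mixtures with one cluster per component, and their bounds depend on how well the features separate the components.

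In vector quantization, Ziv [21] showed that dithered scalar quantization with entropy coding loses a constant number of bits per coordinate. This loss is too large when $d\gg\log k$. Dasgupta and Freund [6] showed that random projection trees reduce the error by a factor $1-\Omega(1/r)$ per level on data of covariance dimension $r$. Their cuts are oblique, and the unspecified constant in the rate allows a loss polynomial in $k$. Our Lemma 3(c) is an axis-aligned analogue of their estimate. Our main new step, Lemma 4, removes the polynomial loss.

Several ingredients are borrowed. Sampling by residual variance is the rule behind adaptive column sampling [9] and randomly pivoted Cholesky [4]. Splitting at a random quantile appears in [8]. Our lower bound on the optimum combines Shannon's argument with the slicing theorem of Klartag and Lehec [16], which builds on work of Guan [14]. The link between slicing, entropy, and distortion is developed in [1, 19].

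### 1.2 Our contributions

**Constant price.** Every log-concave distribution has a tree with $k$ leaves whose cost is $O(1)$ times optimal. With probability at least $0.9$, so does a sample of $\mathrm{poly}(k)$ points from it, in any dimension.

**One algorithm for all sizes.** On log-concave distributions, a single expansion process attains this bound in expectation at each $k$. We determine its cost, up to absolute constants, from the eigenvalues of the covariance. This also gives a rate of convergence to the cost of any reference clustering.

**Mixtures.** For mixtures of $m$ log-concave distributions, the largest possible price over all $k$ and $d$ is $m^{\Theta(1)}$. The upper bound covers all Gaussian mixtures.

The constants and the exponent of $m$ in our proofs are large, and we do not optimize them. Our guarantees concern new constructions; we do not analyze ExKMC itself.

## 2 Preliminaries

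The letters $c,C$ denote positive absolute constants that may change between occurrences. For a distribution $\nu$ on $\mathbb R^d$, let
$$\mathrm{opt}_k(\nu)=\min_{|\mathcal M|\le k}\ \mathbb E_{x\sim\nu}\,\mathrm{dist}(x,\mathcal M)^2 ,$$
where $\mathrm{dist}$ is Euclidean distance. We identify a dataset with the uniform distribution on its points.

**Threshold trees.** Each internal node tests a condition $x_i\le\theta$. We identify a node with the box $R$ of points that reach it. Let $\nu_R$ be $\nu$ conditioned on $R$, and let $\sigma_i(R)^2$ be the variance of $x_i$ under $\nu_R$. Define
$$V(R)=\sum_i\sigma_i(R)^2,\qquad \mathrm{cost}(R)=\nu(R)V(R).$$
The $k$-means cost of a tree $T$, written $\mathrm{cost}(T)$, is the sum of the costs of its leaves.

**Log-concave distributions.** A distribution is *log-concave* if, on some affine subspace, it has a density whose logarithm is concave. Examples include Gaussians, products of Laplace distributions, and uniform distributions on convex bodies. We use four facts. The first three can be found in [17, Section 5].

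- **(F1)** Affine maps and conditioning on convex sets preserve log-concavity.
- **(F2)** A real log-concave variable with standard deviation $\sigma>0$ has density at most $1/\sigma$.
- **(F3)** A log-concave vector $z$ satisfies $\Pr\big(\|z\|>w(\mathbb E\|z\|^2)^{1/2}\big)\le e^{1-w}$ for $w>0$. Hence $\mathbb E\|z\|^p\le C(\mathbb E\|z\|^2)^{p/2}$ for $2\le p\le10$.
- **(F4)** (Slicing theorem [16].) There is an absolute constant $L$ such that every log-concave density on $\mathbb R^n$ with covariance $\Sigma$ is at most $L^n/\sqrt{\det\Sigma}$.

**Tools for mixtures.** Two further results are needed only for Theorem 2.

- **(F5)** ([10].) For every set $\mathcal M$ of $m$ centers there is a random threshold tree with $m$ leaves, labeled by $\mathcal M$, such that every $x$ has expected squared distance at most $Cm\log(2m)\,\mathrm{dist}(x,\mathcal M)^2$ to its label.
- **(F6)** (Dual-set spectral–Frobenius sparsification [2], rescaled.) Let $E\subseteq\mathbb R^d$ be a subspace of dimension at most $n$, and let $\Gamma\succeq0$. There is a nonnegative diagonal matrix $A$ with at most $4n$ nonzero entries such that $\|Av\|\ge\|v\|$ for all $v\in E$ and $\mathrm{tr}(A^2\Gamma)\le4\,\mathrm{tr}\,\Gamma$.

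**Problem Formulation.** Given $\nu$ and $k$, find a threshold tree with at most $k$ leaves whose cost is as close as possible to $\mathrm{opt}_k(\nu)$. We exclude the trivial case in which $\nu$ is a point mass.

## 3 Our Algorithm

The algorithm uses the masses of the leaves, together with the variances and quantiles of single features within them.

> **Algorithm 1: Expansion by variance sampling**
>
> Let $T_1$ consist of a single leaf. Obtain $T_{k+1}$ from $T_k$ as follows.
> 1. Select a leaf $R$ of largest cost.
> 2. Sample a feature $i$ with probability $\sigma_i(R)^2/V(R)$.
> 3. Sample $\alpha$ uniformly from $[1/3,2/3]$, and let $\theta$ be the $\alpha$-quantile of $x_i$ under $\nu_R$.
> 4. Split $R$ by the test $x_i\le\theta$.

### 3.1 Spectral cost

We compare both the algorithm and the optimum with a quantity that depends only on the covariance.

**Definition 1 (Spectral cost).** Let $\lambda_1,\dots,\lambda_{d_0}$ be the positive eigenvalues of the covariance of $\nu$. Set
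$$\delta_k^2=\min\Big\{\sum_i b_i\ :\ 0<b_i\le\lambda_i,\ \ \prod_i\frac{\lambda_i}{b_i}\le k^2\Big\}.$$

This is the Gaussian distortion–rate function at rate $\ln k$. The minimum is attained at $b_i=\min(\lambda_i,\omega)$, where $\omega$ makes the product equal to $k^2$ [5, Section 10.3]. For $k'\ge k$,
$$(k/k')\,\delta_k\ \le\ \delta_{k'}\ \le\ (k/k')^{1/d_0}\,\delta_k. \tag{1}$$
For the left inequality, take the minimizer for $k'$ and replace each $b_i$ by $\min(\lambda_i,(k'/k)^2b_i)$. For the right one, multiply the minimizer for $k$ by $(k/k')^{2/d_0}$.

### 3.2 Theoretical guarantees

Full proofs for this subsection are in Appendix A.

**Theorem 1.** *For every $d$, every log-concave distribution $\nu$ on $\mathbb R^d$, and every $k\ge1$, Algorithm 1 satisfies*
$$c\,\delta_k^2\ \le\ \mathrm{opt}_k(\nu)\ \le\ \mathbb E\,\mathrm{cost}(T_k)\ \le\ C\,\delta_k^2 .$$
*In particular, $\mathbb E\,\mathrm{cost}(T_k)\le C\cdot\mathrm{opt}_k(\nu)$.*

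The upper bound is a compression argument. Suppose the data lie close to a subspace of dimension $r$, and a point $x$ is within distance $\rho$ of a point $y$ from a small unconstrained codebook. The cut at a node $R$ separates $x$ from $y$ with probability $O(\rho/\sqrt{V(R)})$. Also, $V$ typically halves every $O(r)$ levels. So if we follow $x$ until $V$ falls to a large multiple of $\rho^2$, then $y$ predicts the whole path except for a small multiple of $r$ bits, however long the path is. Coarsening the codebook by a constant factor saves that many bits. Therefore a small family of low-variance nodes covers almost all the mass, and we show that Step 1 competes with this family.

The bound carries over to finite datasets, with a sample size that is independent of the dimension.

**Corollary 1.** *Let $\mathcal X$ consist of $n\ge Ck^5\log(2k)$ independent samples from a log-concave $\nu$. With probability at least $0.9$, the tree $T_k$ built from $\nu$ has cost at most $C\cdot\mathrm{opt}_k(\mathcal X)$ on $\mathcal X$.*

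In the setting of [12], a tree has $k'\ge k$ leaves, each labeled by one of $k$ reference centers $\mathcal M$. Its *surrogate cost* is
$$\widetilde{\mathrm{cost}}(T)=\sum_{\text{leaves }R}\ \min_{y\in\mathcal M}\int_R\|x-y\|^2\,d\nu .$$

**Corollary 2.** *Let $\nu$ be log-concave with covariance of rank $d_0$, and let $\mathcal M$ be any $k$ centers, with cost $\mathrm{ref}=\mathbb E\,\mathrm{dist}(x,\mathcal M)^2$. For every $k'\ge k$,*
$$\mathbb E\,\widetilde{\mathrm{cost}}(T_{k'})\le\big(\sqrt{\mathrm{ref}}+C\delta_{k'}\big)^2\le\big(1+C(k/k')^{1/d_0}\big)\,\mathrm{ref}.$$

### 3.3 Example where sampling improves upon the $k$-d tree

The $k$-d tree, one of the baselines in [12], always cuts the feature of largest variance. This rule fails on Gaussians. Take $k$ independent standard Gaussian features, and add $4k^3$ identical copies of an independent Gaussian feature of variance $1/4$.

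Every path in a tree with $k$ leaves misses one of the first $k$ features, which keeps variance $1$. So the $k$-d tree never cuts a copy, and its cost is at least $k^3$. The covariance has one eigenvalue $k^3$ and $k$ eigenvalues $1$, which gives $\delta_k^2\le2k$. By Theorem 1, the $k$-d tree has ratio $\Omega(k^2)$, while Algorithm 1 has expected ratio $O(1)$.

## 4 Mixtures

We now allow several components, with arbitrary weights, means, and covariances.

**Theorem 2.** *Let $\nu$ be a mixture of $m$ log-concave distributions on $\mathbb R^d$. For every $k$, some threshold tree with at most $k$ leaves has cost at most $Cm^C\cdot\mathrm{opt}_k(\nu)$.*

This improves on the worst-case bound once $k$ exceeds a fixed power of $m$. The new difficulty is that cuts made for a high-dimensional component can shatter a low-dimensional one. Our construction proceeds from large scales to small ones, and makes cuts for a component only in cells where that component is present. If a piece of one component is badly shattered, then it is close to a piece of a higher-dimensional component, and we charge the extra leaves to that piece.

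A polynomial dependence on $m$ cannot be avoided.

**Proposition 1.** *For all large $m$, there is a mixture of $m$ uniform distributions on cubes for which every threshold tree with at most $m$ leaves has cost at least $cm\cdot\mathrm{opt}_m$.*

The example adapts the worst-case instance of [10, 13]. Both proofs are in Appendix B.

## 5 Conclusion

On log-concave data, explainability costs only a constant factor, and a simple expansion rule achieves this at every size. On mixtures of such distributions, the price is bounded by a polynomial in the number of components. It remains open to find the best constant in Theorem 1 and the right exponent in Theorem 2. We also do not know whether the price for mixtures becomes polylogarithmic in $m$ when $k$ is much larger than $m$.

## A Proofs for a single distribution

Fix $k$ and a log-concave $\nu$ with mean $a$ and covariance $\Sigma$. Write $\delta=\delta_k$, and let $\omega$ be as in Section 3.1. Let $\Gamma$ be obtained from $\Sigma$ by replacing each eigenvalue $\lambda$ with $\min(\lambda,\omega)$, so that $\mathrm{tr}\,\Gamma=\delta^2$.

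For an integer *level* $t\ge4$, let $U_t$ be the span of the eigenvectors with eigenvalue above $4^t\omega$. Let $r_t$ be its dimension and $P_t$ the orthogonal projection onto it. Comparing eigenvalues gives
$$\Sigma(I-P_t)+4^t\omega P_t\ \preceq\ 4^t\,\Gamma. \tag{2}$$

### A.1 Unconstrained clusterings

**Lemma 1.** $\mathrm{opt}_k(\nu)\ge\delta^2/(2\pi eL^2)$.

*Proof.* Work in the eigenbasis of $\Sigma$. Let $q(x)$ be the optimal center nearest to $x$. For each $i$ with $\lambda_i>0$, put
$$D_i=\mathbb E(x_i-q(x)_i)^2>0,\qquad b_i=\min(\lambda_i,\,2\pi eL^2D_i).$$
Let $J=\{i:b_i<\lambda_i\}$. By (F1) and (F4), the differential entropy of $x_J$ satisfies
$$h(x_J)\ge\tfrac12\sum_{i\in J}\ln(\lambda_i/L^2).$$
Since $q$ takes at most $k$ values and Gaussians maximize entropy for a given second moment,
$$h(x_J)\le\ln k+h\big(x_J-q(x)_J\big)\le\ln k+\tfrac12\sum_{i\in J}\ln(2\pi eD_i).$$
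Together these give $\prod_i\lambda_i/b_i\le k^2$. Hence $\delta^2\le\sum_ib_i\le2\pi eL^2\,\mathrm{opt}_k(\nu)$. ∎

The next lemma provides codebooks at every level. We state it for a general Euclidean norm, which Appendix B needs.

**Lemma 2.** *Let $|v|=\sqrt{v^\top Mv}$, where $M\succ0$ and $\mathrm{tr}(M\Gamma)\le\Delta^2$. For each $t\ge4$ there is a set $Y\subseteq a+U_t$ of at most $k\,2^{-tr_t/2}$ points such that*
$$\Pr_{x\sim\nu}\Big(\min_{y\in Y}|x-y|>3\cdot4^t\Delta\Big)\le2e^{1-2^t}.$$

*Proof.* Write $r=r_t$ and $z=(I-P_t)(x-a)$. By (2), $\mathbb E|z|^2\le4^t\Delta^2$. By (F3), $|z|\le4^t\Delta$ except with probability $e^{1-2^t}$. If $r=0$, take $Y=\{a\}$.

Otherwise, (F3) also shows that $P_t(x-a)$ lies in the ellipsoid
$$E=\{v\in U_t:\ v^\top\Sigma^{-1}v\le4^tr\}$$
except with probability $e^{1-2^t}$. This ellipsoid contains the ball $B_0=\{v\in U_t:\|v\|^2\le16^tr\omega\}$, and
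$$\frac{\mathrm{vol}\,E}{\mathrm{vol}\,B_0}=\prod_{\lambda_i>4^t\omega}\sqrt{\frac{\lambda_i}{4^t\omega}}\le k\,2^{-tr}.$$
A uniform point $v\in B_0$ has covariance at most $16^t\omega P_t$, so $\mathbb E|v|^2\le16^t\Delta^2$ by (2). By Markov's inequality, the symmetric convex set $B=\{v\in B_0:|v|\le2\cdot4^t\Delta\}$ has at least $3/4$ of the volume of $B_0$.

Since $B\subseteq E$, a maximal packing by translates of $B/2$ yields a cover of $E$ by translates of $B$ whose number is at most
$$3^r\,\frac{\mathrm{vol}\,E}{\mathrm{vol}\,B}\le4^r\,k\,2^{-tr}\le k\,2^{-tr/2}.$$
Let $Y$ consist of their centers, shifted by $a$. ∎

### A.2 One split

**Lemma 3.** *Split a node $R$ by Steps 2–4, and write $V=V(R)$.*

*(a) Each child has cost between $\mathrm{cost}(R)/324$ and $\mathrm{cost}(R)$.*

*(b) Any fixed $x,y\in\mathbb R^d$ lie on different sides of the cut with probability at most $3\|x-y\|/\sqrt V$.*

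*(c) Let $P$ be an orthogonal projection of rank $r\ge1$, and suppose that $\tau^2:=\mathbb E_{\nu_R}\|(I-P)(x-a)\|^2\le V/81$. If $R'$ is the child containing $x\sim\nu_R$, then $\mathbb E\,V(R')\le\big(1-\frac1{81r}\big)V$.*

*Proof.* Write $\sigma_i=\sigma_i(R)$. By (F1) and (F2), every feature with $\sigma_i>0$ has density at most $1/\sigma_i$ under $\nu_R$.

(a) A child has at least a third of the mass of $R$, so in the child this feature has density at most $3/\sigma_i$. A variable with density at most $u$ has variance at least $1/(12u^2)$. Thus the child has variance at least $V/108$, which gives the lower bound. The upper bound holds because splitting does not increase the total cost.

(b) Given $i$, the threshold has density at most $3/\sigma_i$. The probability is therefore at most $\sum_i3\sigma_i|x_i-y_i|/V$. Apply Cauchy–Schwarz.

(c) Fix the cut $(i,\theta)$. Let $\xi$ be the indicator of $x_i>\theta$, let $q=\mathbb E\xi\in[1/3,2/3]$, and let $w=\mathrm{Cov}(x,\xi)\in\mathbb R^d$. The vector $w$ is $q(1-q)$ times the difference between the means of the children. So this cut lowers the expected variance by
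$$\frac{\|w\|^2}{q(1-q)}\ge4\|w\|^2 .$$
By the density bound, the means of $x_i$ in the two children are at distance at least $q\sigma_i/2$ and $(1-q)\sigma_i/2$ from $\theta$. Hence $w_i\ge\sigma_i/9$.

Let $z=(I-P)(x-a)$ and $\tau_i^2=\mathbb Ez_i^2$. The $i$th coordinate of $(I-P)w$ is $\mathrm{Cov}(z_i,\xi)\le\tau_i/2$. Therefore
$$\sqrt{P_{ii}}\,\|w\|\ \ge\ (Pw)_i\ \ge\ \sigma_i/9-\tau_i/2 .$$
Let $g_i$ be the infimum of $\|w\|$ over the allowed thresholds for feature $i$. Multiply by $\sigma_i$ and sum over the features with $\sigma_i>0$:
$$\sum_i\sqrt{P_{ii}}\,\sigma_ig_i\ \ge\ V/9-\tau\sqrt V/2\ \ge\ V/18 .$$
Since $\sum_iP_{ii}=r$, Cauchy–Schwarz gives $\sum_i\sigma_i^2g_i^2\ge V^2/(324r)$. The expected decrease is at least $4\sum_i\sigma_i^2g_i^2/V\ge V/(81r)$. ∎

### A.3 Few nodes cover almost all the mass

Apply Steps 2–4 recursively to every node, with fresh randomness. This gives an infinite random tree $T_\infty$. We may regard Algorithm 1 as revealing its cuts, so every $T_k$ is a subtree of $T_\infty$.

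**Lemma 4.** *Let $t\ge4$ and $r_t\ge1$. There is a family $\mathcal F_t$ of at most $k\,2^{-t/4}$ disjoint nodes of $T_\infty$, each with $V\le C\,16^t\delta^2$, that leaves uncovered an expected mass of at most $C\,2^{-10t}$.*

*Proof.* Write $r=r_t$ and $\rho=3\cdot4^t\delta$. Let $Y$ be given by Lemma 2 with $M=I$ and $\Delta=\delta$. Put $v=(3K\rho)^2$, where $K\ge2^{81}$ is an absolute constant fixed below. An *exit* is a node with $V\le v$ whose proper ancestors all have $V>v$.

**The family.** Let $\gamma=1/162$. For a node with $V(R)>v$, define
$$\varepsilon(R)=\Big(\frac{3\rho}{\sqrt{V(R)}}\Big)^{1/81}=K^{-1/81}\Big(\frac v{V(R)}\Big)^{\gamma}\le\frac12 .$$
For $y\in Y$, consider a random walk down from the root that stops when it reaches an exit. At node $R$ it moves to $y$'s side of the cut with probability $1-\varepsilon(R)$, and to the other side otherwise. This makes sense whether or not $y\in R$. Let $Q_y(R)$ be the probability that the walk reaches $R$.

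Let $\mathcal F_t$ consist of the exits $R$ with $Q_y(R)\ge2^{-tr/4}$ for some $y\in Y$. Each $y$ contributes at most $2^{tr/4}$ exits, so $|\mathcal F_t|\le k\,2^{-tr/4}\le k\,2^{-t/4}$.

It remains to bound the uncovered mass. Draw $x\sim\nu$ independently of the tree, and let $R_0,R_1,\dots$ be its path. Let $\mathcal H_n$ record the path up to $R_n$. Conditioned on $\mathcal H_n$, the point $x$ has distribution $\nu_{R_n}$.

**The path stays close to the subspace.** Put $z=(I-P_t)(x-a)$ and $\tau_n^2=\mathbb E[\|z\|^2\mid\mathcal H_n]$. By (2), $\mathbb E\|z\|^2\le4^t\delta^2$. By Jensen's inequality, $\tau_n^{10}$ is at most the martingale $\mathbb E[\|z\|^{10}\mid\mathcal H_n]$. The maximal inequality and (F3) give
$$\Pr\big(\sup_n\tau_n>\rho\big)\le\mathbb E\|z\|^{10}/\rho^{10}\le C\,2^{-10t}. \tag{3}$$

**The path spends little time at variance near $v$.** Write $V_n=V(R_n)$. Let $N$ be the first $n$ with $V_n\le v$ or $\tau_n>\rho$. For $n<N$ we have $\tau_n^2\le V_n/81$, so Lemma 3(c) applies. In particular, $N$ is finite almost surely. Define
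$$S=\sum_{n<N}(v/V_n)^\gamma,\qquad
\varphi(u)=\begin{cases}u/v-1,&0\le u\le v,\\ \big(1-(v/u)^\gamma\big)/\gamma,&u>v.\end{cases}$$
The function $\varphi$ is increasing and concave, with values in $[-1,1/\gamma]$. For $u>v$ it satisfies $u\varphi'(u)=(v/u)^\gamma$. Hence for $n<N$,
$$\mathbb E[\varphi(V_{n+1})\mid\mathcal H_n]\le\varphi(V_n)-\frac{(v/V_n)^\gamma}{81r}.$$
Summing, we see that from any stopping time, the conditional expectation of the rest of $S$ is at most $\Lambda:=81r(1+1/\gamma)$.

Divide the sum into consecutive blocks, closing a block as soon as it exceeds $2\Lambda$. Each term is at most $1$, so each block sums to at most $3\Lambda$. By Markov's inequality, each block is closed with conditional probability at most $1/2$. Therefore
$$\Pr(S>30\Lambda t)\le2^{-10t}. \tag{4}$$

**A nearby codeword predicts the path.** Now condition on $x$, and suppose that some $y\in Y$ satisfies $\|x-y\|\le\rho$. Consider a step from $R_n$ before the path reaches an exit, and write $\varepsilon=\varepsilon(R_n)$. The step multiplies $Q_y$ by $\varepsilon$ if the cut separates $x$ from $y$, and by $1-\varepsilon$ otherwise. By Lemma 3(b), the first case has probability at most $\varepsilon^{81}$. So the expected factor by which $Q_y^{-80}$ grows is at most
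$$(1-\varepsilon)^{-80}+\varepsilon^{81}\varepsilon^{-80}\le e^{160\varepsilon}+\varepsilon\le e^{240\varepsilon}.$$
Thus $Q_y(R_n)^{-80}\exp\big(-240\sum_{i<n}\varepsilon(R_i)\big)$, stopped at the exit, is a nonnegative supermartingale starting at $1$. Except with probability $2^{-10t}$, it never exceeds $2^{10t}$. In that case, up to and including the exit,
$$Q_y(R_n)\ge2^{-t/8}\exp\Big(-3\sum_{i<n}\varepsilon(R_i)\Big). \tag{5}$$

**Combining the estimates.** By Lemma 2 and (3)–(5), except with probability $C\,2^{-10t}$, the node $R_N$ is an exit and some $y\in Y$ satisfies
$$Q_y(R_N)\ge2^{-t/8}\exp\big(-90K^{-1/81}\Lambda t\big).$$
Since $\Lambda/r$ is an absolute constant, we can fix $K$ so that the exponential is at least $2^{-tr/8}$. Then $R_N\in\mathcal F_t$. ∎

### A.4 The main theorem and its corollaries

*Proof of Theorem 1.* The first inequality is Lemma 1, and the second is immediate. We prove the third.

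Let $t_1$ be the least $t\ge16$ with $r_t=0$. By (2), the root has variance at most $4^{t_1}\delta^2$. Let $\mathcal F_{t_1}$ consist of the root alone. The families $\mathcal F_t$ with $16\le t<t_1$ contain at most $k\sum_{t\ge16}2^{-t/4}<k/2$ nodes in total. Call these nodes *marked*.

For a point $x$, let $t(x)$ be the least $t\in[16,t_1]$ such that a node of $\mathcal F_t$ contains $x$. Let $g(x)$ be the mean of that node, and set
$$Z=\int\|x-g(x)\|^2\,d\nu .$$
Lemma 4 at level $t-1$ gives $\Pr(t(x)=t)\le C\,2^{-10t}$ for $t>16$. For $t=16$ this bound holds after enlarging $C$. By (F1) and (F3), the fourth moment of the distance to the mean in each node of $\mathcal F_t$ is at most $C(16^t\delta^2)^2$. So Cauchy–Schwarz gives
$$\mathbb EZ\le\sum_{t\ge16}C\,16^t\delta^2\,2^{-5t}\le C\delta^2 .$$

At least $k/2$ leaves of $T_k$ are unmarked and have no marked descendant. On such a leaf $R$ the function $g$ is constant, so $\mathrm{cost}(R)\le\int_R\|x-g(x)\|^2d\nu$. Hence some leaf $R$ has $\mathrm{cost}(R)\le2Z/k$.

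Let $R'$ be any other leaf of $T_k$. When the parent of $R$ was split, it had the largest cost among the current leaves, and one of those leaves contained $R'$. By Lemma 3(a),
$$\mathrm{cost}(R')\le\mathrm{cost}(\text{parent of }R)\le324\,\mathrm{cost}(R).$$
Therefore $\mathrm{cost}(T_k)\le648Z$. ∎

*Proof of Corollary 1.* Using the population means as centers shows that the expected cost of $T_k$ on $\mathcal X$ is at most $C\delta^2$. By Markov's inequality, it suffices to show that $\mathrm{opt}_k(\mathcal X)\ge c\delta^2$ with probability at least $0.95$.

Restricting centers to data points at most doubles the optimal cost. Fix $k$ indices and condition on those data points. Let $f(x)$ be the squared distance from $x$ to the set consisting of these points and $a$. By Lemma 1, (1), and (F3),
$$\mathbb Ef\ge c\,\delta_{k+1}^2\ge c\,\delta^2,\qquad \mathbb Ef^2\le\mathbb E\|x-a\|^4\le C\delta_1^4\le Ck^4\delta^4 .$$
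The average of $n'$ independent copies of a nonnegative variable $f$ is below $\mathbb Ef/2$ with probability at most $\exp\big(-n'(\mathbb Ef)^2/(8\,\mathbb Ef^2)\big)$ [20]. For the remaining $n-k$ points, this is at most $\exp(-cn/k^4)$. A union bound over the at most $n^k$ choices of indices completes the proof. ∎

*Proof of Corollary 2.* Label each leaf $R$ by the reference center $y$ nearest to its mean $a_R$. For $x\in R$, the triangle inequality gives
$$\|x-y\|\le\mathrm{dist}(x,\mathcal M)+2\|x-a_R\|.$$
Taking $L^2$ norms over $x$ and the tree, and applying Theorem 1, proves the first inequality. The second follows from (1) and $\delta_k^2\le C\,\mathrm{ref}$. ∎

## B Proofs for mixtures

### B.1 The upper bound

We first build one tree that locates a point well when its component is known.

**Lemma 5.** *Let $\nu_1,\dots,\nu_m$ be log-concave and let $k\ge1$. There are a threshold tree with at most $k$ leaves and maps $g_1,\dots,g_m:\mathbb R^d\to\mathbb R^d$, each constant on every leaf, such that for all $j$,*
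$$\mathbb E_{x\sim\nu_j}\|x-g_j(x)\|^2\le Cm^C\,\delta_k(\nu_j)^2 .$$

The proof uses a standard estimate for grids.

**Claim 1.** *In dimension at most $N$, a ball of radius $\beta\sqrt N$ meets at most $\exp(8N\beta^{2/3})$ cubes of a uniformly shifted unit grid, in expectation.*

*Proof.* The expectation is the volume of the Minkowski sum of the ball and a unit cube. Let $\kappa_i\le(2\pi e/i)^{i/2}$ be the volume of the unit ball in $\mathbb R^i$. By Steiner's formula, this expectation is at most $\sum_i\binom Ni\kappa_i(\beta\sqrt N)^i$. Put $u=\frac{16}3N\beta^{2/3}$. Since $\binom Ni\le(eN/i)^i$, the $i$th term is at most $(u^i/i!)^{3/2}$. The sum is therefore at most $e^{3u/2}$. ∎

*Proof of Lemma 5.* If $\nu_j$ is a point mass, let $g_j$ be that point and ignore the component. For the other components, use the notation of Appendix A with a subscript $j$, and write $\eta_j=\delta_k(\nu_j)$.

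Let $K=C_0m^3$ for a large absolute constant $C_0$. Let $t_0\ge64$ be the least integer with
$$2^{t_0/2}\ge100Km\qquad\text{and}\qquad2^{t_0/4}\ge14m^2 .$$
Then $2^{t_0}\le Cm^8$.

**A common sequence of scales.** Let $h_j$ be the least integer with $4^{h_j}\ge15m\eta_j$. At *stage* $h$, component $j$ has level $t=h-h_j$, and it is *active* if $t\ge t_0$. Write $U_{j,h}$ and $r_{j,h}$ for its subspace and dimension at that level. From now on, pairs $(j,h)$ range over active pairs with $h\le H$. We choose $H$ so large that at stage $H$ all components are active, all $r_{j,H}$ vanish, and all means are within $4^H$ of each other.

**Selecting features.** Let $P_{j,h}$ be the projection onto $U_{j,h}$, and put
$$\Gamma_j'=\Gamma_j+\eta_j^2\sum_{h:\ r_{j,h}\ge1}2^{-(h-h_j)}\,\frac{P_{j,h}}{r_{j,h}} .$$
Its trace is at most $2\eta_j^2$. For each $(j,h)$, let $E_{j,h}$ be spanned by all the means and by all $U_{j',h}$ with $r_{j',h}\le r_{j,h}$. Apply (F6) to $E_{j,h}$ and the matrix $\sum_i\Gamma_i'/\eta_i^2$. We obtain a diagonal matrix $A_{j,h}$, with at most $N_{j,h}:=4m(r_{j,h}+1)$ nonzero entries, such that
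$$\|A_{j,h}v\|\ge\|v\|\ \text{ for } v\in E_{j,h},\qquad \mathrm{tr}(A_{j,h}^2\Gamma_i')\le8m\eta_i^2\ \text{ for all } i .$$
Define a norm for each stage by
$$|v|_h^2=v^\top M_hv,\qquad M_h=I+\sum_{\ell\ge0}\sum_j2^{-\ell}A_{j,h+\ell}^2 .$$
For all $j$ and $h$, we have
$$\mathrm{tr}(M_h\Gamma_j')\le(2+16m^2)\eta_j^2\le(5m\eta_j)^2. \tag{6}$$

**Codebooks.** Apply Lemma 2 to $\nu_j$ at level $t=h-h_j$, with the norm $|\cdot|_h$ and $\Delta=5m\eta_j$. The resulting radius is at most $4^h$. Let $Y_{j,h}$ be a maximal subset of this codebook with pairwise $|\cdot|_h$-distances at least $4^h$. It has at most $k\,2^{-tr_{j,h}/2}$ points.

Let $X_{j,h}$ be the set of points that, for every $h'\in[h,H]$, are within $|\cdot|_{h'}$-distance $2\cdot4^{h'}$ of $Y_{j,h'}$. These sets increase with $h$, and Lemma 2 gives
$$\nu_j(\mathbb R^d\setminus X_{j,h})\le C\,2^{-10t}. \tag{7}$$

**Cells.** Let $G_{j,h}$ be the partition of $\mathbb R^d$ obtained by placing a uniformly shifted grid of side $K4^h/\sqrt{N_{j,h}}$ on the selected coordinates of $A_{j,h}x$. All shifts are independent. The walls of $G_{j,h}$ are threshold cuts, and two points in the same part satisfy $\|A_{j,h}(x-x')\|\le K4^h$.

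Start with the single cell $\mathbb R^d$ and run the stages $h=H,H-1,\dots$ until no component is active. At stage $h$, refine each current cell $R$ by all the grids $G_{j,h}$ for which $R$ meets $X_{j,h}$. Call the resulting cells *$h$-cells*. They have the following property:
$$x\in X_{j,h}\text{ and }x'\in X_{j',h}\text{ lie in one }h\text{-cell}\quad\Longrightarrow\quad\|x-x'\|\le2K4^h. \tag{8}$$
To see this, assume $r_{j,h}\ge r_{j',h}$. Let $y\in Y_{j,h}$ and $y'\in Y_{j',h}$ be within $|\cdot|_h$-distance $2\cdot4^h$ of $x$ and $x'$, respectively. The norm $|v|_h$ dominates both $\|v\|$ and $\|A_{j,h}v\|$. The points $x,x'$ share a part of $G_{j,h}$, and $y-y'\in E_{j,h}$. So
$$\|y-y'\|\le\|A_{j,h}(y-y')\|\le(K+4)4^h,$$
and hence $\|x-x'\|\le(K+8)4^h\le2K4^h$.

**Cells around one codeword.** Fix $(j,h)$ and $y\in Y_{j,h}$, and let
$$B(y)=\{x\in X_{j,h}:|x-y|_h\le2\cdot4^h\}.$$
For $\ell\ge0$, call the pair $(j',h+\ell)$ *near* $y$ if $\mathrm{dist}(y,Y_{j',h+\ell})\le9K4^{h+\ell}$. Nearness does not depend on the shifts.

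Up to stage $h$, only grids of near pairs are applied to cells that meet $B(y)$. Indeed, a cell to which $G_{j',h+\ell}$ is applied also meets $X_{j',h+\ell}$. Nearness then follows from (8) at stage $h+\ell+1$, or from the choice of $H$ if $h+\ell=H$. So the number of $h$-cells meeting $B(y)$ is at most the product, over near pairs, of the number of parts of their grids that meet $B(y)$.

On $B(y)$ we have $\|A_{j',h+\ell}(x-y)\|\le2^{\ell/2}\cdot2\cdot4^h$. Thus Claim 1 applies to this grid with $\beta=(2/K)\,2^{-3\ell/2}$. Define
$$\Phi(y)=\max_{(j',h+\ell)\text{ near }y}2^{-\ell/2}\,(r_{j',h+\ell}+1).$$
By independence, the expected number of $h$-cells meeting $B(y)$ is at most
$$\exp\Big(32m(2/K)^{2/3}\sum_{\text{near}}2^{-\ell}(r_{j',h+\ell}+1)\Big)\le\exp\big(128m^2(2/K)^{2/3}\,\Phi(y)\big)\le2^{\Phi(y)},$$
provided $C_0$ is large enough.

**Summing over codewords.** We claim that the sum of $2^{\Phi(y)}$, over all $(j,h)$ with $r_{j,h}\ge1$ and all $y\in Y_{j,h}$, is at most $k$. Write $r=r_{j,h}$ and $t=h-h_j$.

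The codewords with $\Phi(y)\le tr/4$ contribute at most
$$\sum_j\sum_{t\ge t_0}k\,2^{-t/4}\le7mk\,2^{-t_0/4}\le k/2 .$$

For any other codeword $y$, take a pair $(j',h+\ell)$ that attains the maximum. Charge $y$ to a codeword $y'\in Y_{j',h+\ell}$ within distance $9K4^{h+\ell}$ of it. With $r'=r_{j',h+\ell}$, we have
$$tr<4\cdot2^{-\ell/2}(r'+1). \tag{9}$$
In particular $2^{\ell/2}<r'+1$. So $r'\ge1$, and for a given $y'$ there are at most $2^{r'+1}$ possible values of $\ell$.

Fix $y'$, $j$, and $\ell$. The ellipsoids $y+\{v\in U_{j,h}:|v|_h<4^h/2\}$ around the charged codewords are disjoint. They lie in an $r$-dimensional Euclidean ball of radius $10K4^{h+\ell}$. By (6), $\mathrm{tr}(M_hP_{j,h})/r\le25m^22^t$. By the AM–GM inequality, each ellipsoid therefore has at least the volume of a ball of radius $4^h/(10m2^{t/2})$. So the number of these codewords is at most
$$\big(100Km\,2^{t/2}4^\ell\big)^r\le2^{(t+2\ell)r}\le2^{(1+\ell)tr}\le2^{6(r'+1)} .$$
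The last step uses (9) and $(1+\ell)2^{-\ell/2}\le3/2$.

Each of these codewords contributes at most $2^{r'+1}$. Summing over $j$ and $\ell$, the total charge to $y'$ is at most $m\,2^{8(r'+1)}\le m\,2^{16r'}$. The codebook containing $y'$ has at most $k\,2^{-t'r'/2}$ points, where its level $t'$ is at least $64$. Hence all charges together are at most
$$m\sum_{j'}\sum_{t'\ge t_0}k\,2^{-t'/4}\le7m^2k\,2^{-t_0/4}\le k/2 .$$
This proves the claim.

**The tree.** Call an $h$-cell *needed* if it meets some $X_{j,h}$ with $r_{j,h}\ge1$. By the claim, we can fix the shifts so that at most $k$ cells are needed over all stages. Let $W$ contain one point from each needed cell. If no cell is needed, let $W$ consist of one arbitrary point.

Build a threshold tree on $W$ recursively. For the current subset, find the first stage that separates it, and split it by a wall that this stage applies to its common cell. Stop when no stage separates the subset. The tree has at most $k$ leaves. Choose a point of $W$ in each leaf as its representative.

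If $x$ lies in a needed $h$-cell, then so does the representative of its leaf. Indeed, take $w\in W$ in that cell. Cuts from stages $h'\ge h$ send $x$ and $w$ the same way. Once those cuts are exhausted, the whole current subset lies in the $h$-cell of $w$.

**The maps.** Fix $j$, and let $h^*$ be its lowest active stage with $r_{j,h^*}=0$. For a leaf with representative $w$, take the lowest active $h<h^*$ such that the $h$-cell of $w$ meets $X_{j,h}$. Let $g_j$ on this leaf be a point of that intersection. If there is no such $h$, let $g_j=a_j$.

If $x\in X_{j,h}$ with $h<h^*$, then $g_j(x)$ lies in $X_{j,h}$ and in the $h$-cell of $x$. By (8),
$$\|x-g_j(x)\|\le2K4^h .$$
For every $x$, we also have $\|x-g_j(x)\|\le\|x-a_j\|+2\cdot4^{h^*}$, because $Y_{j,h^*}=\{a_j\}$. By (2) and (F3), this last bound has fourth moment at most $C\,4^{4h^*}$ under $\nu_j$.

Classify each $x$ by the lowest $h<h^*$ with $x\in X_{j,h}$, and put the remaining points in class $h^*$. By (7), a class of level $t>t_0$ has mass at most $C\,2^{-10t}$. Cauchy–Schwarz on each class gives
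$$\mathbb E_{\nu_j}\|x-g_j(x)\|^2\le CK^2\,16^{h_j}\Big(16^{t_0}+\sum_{t>t_0}16^t\,2^{-5t}\Big)\le Cm^{40}\eta_j^2 .\qquad∎$$

*Proof of Theorem 2.* If $k<m$, apply (F5) to the optimal centers. Otherwise write $\nu=\sum_jp_j\nu_j$, and apply Lemma 5 with $k_0=\lfloor k/m\rfloor$ leaves. Inside each leaf, apply (F5) to the at most $m$ values that $g_1,\dots,g_m$ take there. The resulting tree has at most $k$ leaves, and its expected cost is at most
$$Cm\log(2m)\sum_jp_j\,\mathbb E_{\nu_j}\|x-g_j(x)\|^2\le Cm^C\sum_jp_j\,\delta_{k_0}(\nu_j)^2 .$$
By (1) and Lemma 1,
$$\delta_{k_0}(\nu_j)^2\le4m^2\delta_k(\nu_j)^2\le Cm^2\,\mathrm{opt}_k(\nu_j).$$
Finally, $\sum_jp_j\,\mathrm{opt}_k(\nu_j)\le\mathrm{opt}_k(\nu)$, because every component can use the optimal centers of the mixture. ∎

### B.2 A hard mixture

*Proof of Proposition 1.* Use $d=m!$ features, indexed by the permutations $\pi$ of $\{1,\dots,m\}$. Let $a_j$ have value $\pi(j)$ in feature $\pi$. Any two of these points are at distance $D=\sqrt{dm(m+1)/6}$. Let $\nu$ be the equal-weight mixture of the uniform distributions on the cubes $a_j+[-1,1]^d$. Then $\mathrm{opt}_m(\nu)\le d/3$.

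Consider a tree with at most $m$ leaves. Say that a leaf *serves* component $j$ if its mean is at distance less than $D/2$ from $a_j$. A leaf serves at most one component. A point of component $j$ in a leaf that does not serve $j$ pays at least $(D/2-\sqrt d)^2\ge cm^2d$. If some component has a tenth of its mass in such leaves, then the tree costs at least $cmd$, as required.

Otherwise, leaves and components are in bijection, and each leaf holds at least $9/10$ of its component. Let the root test be $x_\pi\le\theta$. Every component has at least $9/10$ of its mass on one side of this cut, so $|\theta-\pi(j)|\ge4/5$ for all $j$. Each side contains a leaf, and hence most of some component, so $1<\theta<m$. But then $\theta$ is within $1/2$ of some $\pi(j)$, a contradiction. ∎
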